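\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf
A Short Proof of the Error Bound for Robust Online \\ and Distributed Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short, self-contained proof of the finite-sample error bound of Yao and Sundaram for estimating a mean from an adversarially corrupted data stream. The proof keeps their estimator, constants, and confidence level, and covers every admissible trimming level. The trimming bias, the effect of the adversary, and the range term of Bernstein's inequality are controlled together by one inequality, which uses only the monotonicity of the quantile function. The same argument gives their distributed bound on regular networks. On general networks we prove it with an effective number of agents, and we show that it fails without this change.
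\end{abstract}

\section{Introduction}
Agents that learn from sensor data often have to update their estimates as measurements arrive, knowing that some measurements may have been altered by an attacker. A classical defense is to clip each measurement to an interval computed from the data \cite{tukey}. Lugosi and Mendelson \cite{LM} gave a finite-sample analysis of such an estimator under adversarial corruption, assuming only a finite variance; see \cite{survey} for background. Yao and Sundaram \cite{YS} turned it into an online algorithm with fixed thresholds. Their main guarantee is \cite[Theorem 1]{YS}, and its extension to networks is \cite[Theorem 3]{YS}.

The proof in \cite{YS} follows \cite{LM}. After locating the thresholds, it bounds the mean of a clipped variable from above and from below, applies Bernstein's inequality, and treats the resulting range term with Chebyshev's inequality. A further argument bounds the effect of the corruption. Ramsay and Spicker \cite{RS}, who analyze a differentially private variant, observed that the two bounds on the clipped mean in \cite{LM} do not hold as printed. Both are used in \cite{YS}, so that proof also needs a repair.

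Later analyses concern related estimators or different bounds. For example, \cite{YS2} estimates bias, fluctuation, and corruption separately to obtain a variance-based bound for trimming levels below $1/4$, \cite{KP} removes the sample splitting and clips fewer points, \cite{CHH} compares a winsorized mean with two means clipped at population cutoffs, and \cite{OOR} treats the classical trimmed mean by conditioning on order statistics.

\subsubsection*{Contributions}
First, we prove \cite[Theorem 1]{YS} from Bernstein's inequality and one deterministic inequality, Lemma \ref{lem:key}. We take from \cite{LM} the idea of dominating the random clipping function by one with fixed quantile cutoffs, and the idea of bounding a quantile by a tail average. The quantile representation is standard and is also used in \cite{OOR}. Our addition is to collect all the errors other than the sub-Gaussian term into a single quantity, and to choose the cutoffs so that this quantity is bounded in one step. That step replaces both bias bounds, the Chebyshev estimate, and the separate analysis of the corruption. It needs no case distinctions.

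Second, we obtain the distributed bound by solving the linear recursion exactly. This proves \cite[Theorem 3]{YS} as stated on regular graphs. For general graphs that statement is false, and we prove a corrected one. The almost-sure results of \cite{YS} for a second algorithm, with updated thresholds, are not considered here.

\section{Problem Formulation}
\subsection{Data and Corruption Model}
We work in the model of \cite{YS}. The random variable $X$ is absolutely continuous, with unknown mean $\mu$ and finite variance $\sigma^2$. The clean samples $x_1,x_2,\ldots$ are independent copies of $X$. An agent sees $\tilde x_1,\tilde x_2,\ldots$, chosen by an adversary who knows all the clean samples. The only constraint is that, for every $t$, at most $\eta t$ indices $j\le t$ have $\tilde x_j\neq x_j$. Here $\eta\in(0,1/16)$.

\subsection{Network Model}
In the distributed problem, $m$ agents occupy the vertices of a connected undirected graph, and $\mathcal N_i$ consists of agent $i$ and its neighbors. Agent $i$ sees a stream $\tilde x_{i,1},\tilde x_{i,2},\ldots$ of the kind just described. The clean samples $x_{i,j}$ are independent across agents and time.

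\section{Trimmed Mean Estimator}
Fix $\delta\in(0,1)$ and an initialization length $t_0$, and set
\begin{equation}\label{eq:eps}
L=\log\frac4\delta,\qquad \epsilon=8\eta+\frac{12L}{t_0},\qquad h=\frac\epsilon2 .
\end{equation}
We assume $\epsilon<1/2$, which is the range in which the estimator and the error bound of \cite{YS} are defined.

The thresholds $\alpha\le\beta$ are the order statistics of $\tilde x_1,\ldots,\tilde x_{t_0}$ of ranks $\epsilon t_0$ and $(1-\epsilon)t_0$, rounded up if these are not integers. More generally, we allow any ranks $k_1\le k_2$ with
\begin{equation}\label{eq:ranks}
k_1-\epsilon t_0\in[0,1],\qquad k_2-(1-\epsilon)t_0\in[0,1].
\end{equation}
Samples are clipped by
\[
\phi_{\alpha,\beta}(x)=\min\{\max\{x,\alpha\},\beta\},
\]
which is $1$-Lipschitz in $x$ and nondecreasing in $\alpha$ and $\beta$.

Let $Q(p)=\sup\{y:\mathbb P(X-\mu\ge y)\ge 1-p\}$ for $0<p<1$. The function $Q$ is increasing, $\mathbb P(X-\mu\le Q(p))=p$, and $X-\mu$ has the law of $Q(U)$ for $U$ uniform on $(0,1)$. The error functional $E(\epsilon,X)$ of \cite{LM,YS} is the larger of the integrals of $|X-\mu|$ over the lower and upper tails of probability $\epsilon/2$. Therefore
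\begin{equation}\label{eq:E}
E(4\epsilon,X)=\max\Big\{\int_0^{4h}|Q|,\ \int_{1-4h}^1|Q|\Big\}.
\end{equation}

The following inequality is the heart of the proof.

\begin{lemma}\label{lem:key}
Suppose $\mu=0$. Let $a=Q(3h)$ and $b=Q(1-h)$, so that $a\le b$, and let $\psi=\phi_{a,b}$. Then
\[
\mathbb E\psi(X)+h(b-a)\le 3E(4\epsilon,X).
\]
\end{lemma}
\begin{proof}
Since $\psi(x)\le x+\max\{a-x,0\}$, we have $\mathbb E\psi(X)\le\int_0^{3h}(a-Q)$. As $Q$ is increasing,
\begin{align*}
\mathbb E\psi(X)+h(b-a)
&\le-\int_0^{3h}Q+2ha+hb\\
&\le-\int_0^{3h}Q+2\int_{3h}^{4h}Q+\int_{1-h}^1Q .
\end{align*}
By \eqref{eq:E}, the first two terms total at most $2E(4\epsilon,X)$, and the third is at most $E(4\epsilon,X)$.
\end{proof}

Our only probabilistic tool is a form of the one-sided Bernstein inequality; see \cite[Chapter 2]{BLM}. Its standard proof is recalled in the Appendix.

\begin{lemma}\label{lem:bern}
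Let $Z_1,\ldots,Z_N$ be independent copies of $Z$, where $Z\le r$ for some $r\ge0$ and $N\,\mathbb EZ^2\le v$. For any $s,u>0$, with probability at least $1-e^{-2u}$,
\[
\sum_{j=1}^N(Z_j-\mathbb EZ)<\frac vs+(s+r)u .
\]
\end{lemma}

\section{Online Robust Mean Estimation}
Algorithm 1 of \cite{YS} computes $\alpha$ and $\beta$ at time $t_0$ and then maintains a running average of the clipped samples. Writing $T=t-t_0$, its output at time $t>t_0$ is
\[
\hat\mu_t=\frac1T\sum_{j=t_0+1}^t\phi_{\alpha,\beta}(\tilde x_j).
\]

\begin{theorem}[{\cite[Theorem 1]{YS}}]\label{thm:online}
For each $t\ge2t_0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
|\hat\mu_t-\mu|\le3E(4\epsilon,X)+2\sigma\sqrt{\frac{\log(4/\delta)}{t-t_0}} .
\end{equation}
\end{theorem}
\begin{proof}
Translate the data so that $\mu=0$. Negating the data negates $\hat\mu_t$, provided the ranks are replaced by $t_0+1-k_2$ and $t_0+1-k_1$. This preserves \eqref{eq:ranks}, $\sigma$, and $E(4\epsilon,X)$. It therefore suffices to bound $\hat\mu_t$ from above with failure probability at most $\delta/2$.

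Take $a,b,\psi$ from Lemma \ref{lem:key}. Since $\psi$ is $1$-Lipschitz, $\operatorname{Var}\psi(X)\le\sigma^2$. Apply Lemma \ref{lem:bern} to the clean samples with the following three choices.
\begin{center}
\footnotesize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{cccccc}
\toprule
$Z$ & $N$ & $r$ & $v$ & $s$ & $u$\\
\midrule
$-\mathbf 1\{X\le a\}$ & $t_0$ & $0$ & $3ht_0$ & $6$ & $L/2$\\
$\mathbf 1\{X>b\}$ & $t_0$ & $1$ & $ht_0$ & $2$ & $L$\\
$\psi(X)-\mathbb E\psi(X)$ & $T$ & $b-a$ & $T\sigma^2$ & $\sigma\sqrt{T/L}$ & $L$\\
\bottomrule
\end{tabular}
\end{center}
In the first two rows the deviation is $ht_0/2+3L=(h-2\eta)t_0$, by \eqref{eq:eps}. Hence, except with probability at most $e^{-L}+2e^{-2L}=\delta/4+\delta^2/8<\delta/2$,
\begin{align}
|\{j\le t_0:x_j\le a\}|&>(\epsilon+2\eta)t_0,\label{eq:a}\\
|\{j\le t_0:x_j>b\}|&<(\epsilon-2\eta)t_0,\label{eq:b}
\end{align}
and
\begin{equation}\label{eq:c}
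\frac1T\sum_{j=t_0+1}^t\psi(x_j)<\mathbb E\psi(X)+\frac LT(b-a)+2\sigma\sqrt{\frac LT}.
\end{equation}

By \eqref{eq:a} and \eqref{eq:b}, even after corruption, more than $\epsilon t_0$ of the initial samples are at most $a$, and more than $(1-\epsilon)t_0$ are at most $b$. Thus $\alpha\le a$ and $\beta\le b$, so $\phi_{\alpha,\beta}\le\psi$ everywhere. At most $\eta t\le2\eta T$ of the later samples are corrupted, and each changes its value of $\psi$ by at most $b-a$. So \eqref{eq:c} gives
\begin{align*}
\hat\mu_t&\le\frac1T\sum_{j=t_0+1}^t\psi(\tilde x_j)\\
&\le\mathbb E\psi(X)+\Big(2\eta+\frac LT\Big)(b-a)+2\sigma\sqrt{\frac LT}.
\end{align*}
Since $T\ge t_0$, we have $2\eta+L/T\le h$, and Lemma \ref{lem:key} completes the proof.
\end{proof}

The Cauchy--Schwarz inequality applied to \eqref{eq:E} gives $E(4\epsilon,X)\le2\sigma\sqrt h$. This yields \cite[Corollary 1]{YS} with the constant $6$ in place of $24$.

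\begin{corollary}
For each $t\ge2t_0$, with probability at least $1-\delta$,
\[
|\hat\mu_t-\mu|\le6\sigma\sqrt{4\eta+\frac{6L}{t_0}}+2\sigma\sqrt{\frac{L}{t-t_0}} .
\]
\end{corollary}

The events \eqref{eq:a}--\eqref{eq:c} involve only clean data, so the bound holds for all admissible corruptions at once. The proof also tolerates $2\eta t_0$ corrupted initial samples. Taking $t=2t_0$ therefore proves the batch bound of \cite{LM} quoted as \cite[Lemma 2]{YS}.

The hypothesis $\delta\ge4e^{-T}$ in \cite{YS} is automatic, because $T\ge t_0>24L$. As in the proof given there, the probability in Theorem \ref{thm:online} refers to each fixed $t$. The Appendix shows that \eqref{eq:main} need not hold for all $t\ge 2t_0$ on one event of probability $1-\delta$.

\section{Distributed Robust Mean Estimation}
In Algorithm 3 of \cite{YS}, all agents use the thresholds $\alpha,\beta$ of one agent, chosen independently of the data. At each time step, every agent adds its new clipped sample to its running average, and the agents then perform $K\ge1$ rounds of neighborhood averaging. Let $P_{il}=\mathbf 1\{l\in\mathcal N_i\}/|\mathcal N_i|$, and let $z_t\in\mathbb R^m$ have entries $\phi_{\alpha,\beta}(\tilde x_{i,t})$. The vector of estimates obeys
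\begin{equation}\label{eq:rec}
(t-t_0)\hat\mu^K_t=P^K\big((t-t_0-1)\hat\mu^K_{t-1}+z_t\big),\quad t>t_0 .
\end{equation}

Define the stationary weights and the effective number of agents by
\[
\pi_i=\frac{|\mathcal N_i|}{\sum_l|\mathcal N_l|},\qquad m_\pi=\frac1{\sum_i\pi_i^2}.
\]
On a regular graph, $m_\pi=m$. Let $\lambda$ be the second largest modulus of an eigenvalue of $P$. Then $\lambda<1$, since $P$ is irreducible and has a positive diagonal. Let $c\ge1$ be any constant for which the usual consensus estimate (cf.\ \cite{OFM})
\begin{equation}\label{eq:mix}
|(P^kz)_i-\pi^\top z|\le c\lambda^k\max_l|z_l-\pi^\top z|
\end{equation}
holds for all $z\in\mathbb R^m$, all $i$, and all $k\ge0$. The value $c=(\min_i\pi_i)^{-1/2}$ always works. Indeed, $P$ is self-adjoint for the inner product weighted by $\pi$, so it contracts the corresponding norm by the factor $\lambda$ on $\{z:\pi^\top z=0\}$.

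We first bound the error of the consensus value
\[
\tilde\mu_t=\frac1T\sum_{j=t_0+1}^t\pi^\top z_j .
\]

\begin{lemma}\label{lem:cons}
For each $t\ge2t_0$, with probability at least $1-\delta$,
\[
|\tilde\mu_t-\mu|\le3E(4\epsilon,X)+2\sigma\sqrt{\frac{L}{m_\pi T}} .
\]
\end{lemma}
\begin{proof}
Follow the proof of Theorem \ref{thm:online}, using the chosen agent's samples in \eqref{eq:a} and \eqref{eq:b}. In \eqref{eq:c}, replace $\psi(x_j)$ by $\sum_i\pi_i\psi(x_{i,j})$. These variables are i.i.d., lie in $[a,b]$, and have mean $\mathbb E\psi(X)$ and variance at most $\sigma^2/m_\pi$. So \eqref{eq:c} holds with $\sigma/\sqrt{m_\pi}$ in place of $\sigma$. Corruption changes their sum by at most $\sum_i\pi_i\eta t(b-a)\le2\eta T(b-a)$, so the last step is unchanged.
\end{proof}

\begin{theorem}\label{thm:dist}
For each $t\ge2t_0$, with probability at least $1-\delta$, every agent $i$ satisfies
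\begin{multline}\label{eq:dist}
|\hat\mu^K_{i,t}-\mu|\le\sum_{j=t_0+1}^t(c\lambda^K)^{t+1-j}\,\frac{2\max(|\alpha|,|\beta|)}{j-t_0}\\
+3E(4\epsilon,X)+2\sigma\sqrt{\frac{\log(4/\delta)}{m_\pi(t-t_0)}} .
\end{multline}
\end{theorem}
\begin{proof}
The solution of \eqref{eq:rec} is $T\hat\mu^K_t=\sum_{j=t_0+1}^tP^{K(t+1-j)}z_j$. The entries of $z_j$ lie in $[\alpha,\beta]$, so \eqref{eq:mix} gives
\begin{equation}\label{eq:gap}
|\hat\mu^K_{i,t}-\tilde\mu_t|\le\frac{\beta-\alpha}{T}\sum_{j=t_0+1}^tc\lambda^{K(t+1-j)} .
\end{equation}
Since $c\ge1$ and $j-t_0\le T$, this is at most the sum in \eqref{eq:dist}, term by term. Now apply Lemma \ref{lem:cons}.
\end{proof}

The bound in \cite[Theorem 3]{YS} is \eqref{eq:dist} with $m$ in place of $m_\pi$ and with the additional nonnegative term $(c\lambda^K)^{T}|\hat\mu^K_{i,t_0}-\tilde\mu_{t_0}|$, which vanishes under the zero initialization of the algorithm. Theorem \ref{thm:dist} therefore proves it on regular graphs. Our proof uses only \eqref{eq:rec} and \eqref{eq:mix}, so it also gives $m$ on any connected graph if $P$ is replaced by a symmetric, irreducible stochastic matrix with positive diagonal. For the matrix $P$ above, however, $m_\pi$ cannot be replaced by $m$ in general. The Appendix gives a counterexample on a star.

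\section{Conclusions and Future Works}
We proved the online error bound of \cite{YS} by charging the corruption and the Bernstein range term to the width of one fixed clipping interval, and bounding that cost together with the bias. The distributed bound followed with one further calculation. A natural next question is whether a similar inequality shortens the analysis of multivariate trimmed means.

\appendix

\subsection{Proof of Lemma \ref{lem:bern}}
Let $\theta=2/(s+r)$, so that $2-\theta r=\theta s\in(0,2]$. For $y\le\theta r$,
\[
e^y\le1+y+\frac{y^2}{2-\theta r}.
\]
For $y\le0$ this follows from $e^y\le1+y+y^2/2$. For $y>0$ it follows from the exponential series and $k!\ge2^{k-1}$. Hence
\[
\mathbb Ee^{\theta Z}\le1+\theta\,\mathbb EZ+\frac{\theta\,\mathbb EZ^2}{s}\le\exp\Big(\theta\,\mathbb EZ+\frac{\theta v}{Ns}\Big).
\]
By independence, $W=\sum_j(Z_j-\mathbb EZ)-v/s$ satisfies $\mathbb Ee^{\theta W}\le1$. Markov's inequality gives $\mathbb P(W\ge(s+r)u)\le e^{-2u}$.

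\subsection{Two Counterexamples}
These examples justify the form of our statements and are not used in the proofs. In both, $X$ is uniform on $[-1,1]$, $\delta=1/2$, $t_0=n$, $\eta=1/n$, the adversary changes nothing, and $n\to\infty$. Then $\epsilon n$ is constant, so $E(4\epsilon,X)\le2\epsilon=O(1/n)$. The thresholds are order statistics of bounded rank from the two ends of the sample, so $\alpha+1$ and $1-\beta$ have expectation $O(1/n)$. Clipping therefore changes any average of samples by $O(1/n)$ in probability.

\subsubsection*{The bound \eqref{eq:main} is not uniform in time}
Fix $J$ and consider the times $t=(k+1)n$ for $1\le k\le J$. By the central limit theorem, the variables $k\sqrt n\,\hat\mu_t/\sigma$ converge jointly in law to the first $J$ positions $S_k$ of a standard Gaussian random walk. The probability that \eqref{eq:main} holds at all these times thus tends to
\[
\mathbb P\big(|S_k|\le2\sqrt{kL}\ \text{ for all }k\le J\big).
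\]
By the law of the iterated logarithm, this is less than $1/2=1-\delta$ when $J$ is large.

\subsubsection*{The bound \eqref{eq:dist} fails with $m$ in place of $m_\pi$}
Averaging is known to be inefficient on a star \cite{MT}. The center has weight $m/(3m-2)>1/3$, so $m_\pi<9$. Take $m=200$ and $t=2n$. Given any constant $c$ in the claimed bound, fix $K$ with $\rho=c\lambda^K<1$. Since $k(n+1-k)\ge n$ for $1\le k\le n$, the sum in \eqref{eq:dist} is at most $(2/n)\sum_{k\ge1}k\rho^k$. So $\sqrt n$ times the claimed bound tends to $2\sigma\sqrt{L/m}$.

On the other hand, \eqref{eq:gap} and the central limit theorem show that $\sqrt n\,\hat\mu^K_{i,t}$ converges in law to $\sigma G/\sqrt{m_\pi}$, where $G$ is standard normal. The probability that the claimed bound holds therefore has a limit of at most
\[
\mathbb P\Big(|G|\le6\sqrt{\tfrac{\log8}{200}}\Big)\le\frac{2\cdot0.62}{\sqrt{2\pi}}<\frac12=1-\delta .
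\]

\end{document}
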